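\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent \bf Proof:}}{\hfill$\Box$\medskip}

\title{A dominance principle for tilt stability of Ky-Fan norm regularized least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether Ky Fan's dominance theorem has a counterpart for tilt stability. Call a linear operator on real $n\times m$ matrices stable for a regularizer if the regularized least-squares problem has a tilt-stable solution for every data vector. Stability for each Ky-Fan norm says little, since almost every operator has it. We prove that the sums $\|\cdot\|_*+t\|\cdot\|$, $t\ge0$, of the two extreme Ky-Fan norms do form a test family. Uniqueness of solutions for these norms implies uniqueness for every strictly monotone unitarily invariant norm. It also implies tilt stability, with a dimension-free modulus, for the nuclear norm plus any unitarily invariant convex function. An operator passes the test if and only if its kernel has a staircase shape in suitable orthonormal bases, and no value of $t$ can be left out. The proof uses nonsmooth critical point theory on a product of projective spaces. As a consequence, when $n,m\ge2$, every nonzero noninjective operator is unstable for some convex combination of the nuclear and spectral norms.
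\end{abstract}

\section{Introduction}

Let $2\le n\le m$, and for $1\le\kappa\le n$ let $\Psi_\kappa(X):=\sigma_1(X)+\cdots+\sigma_\kappa(X)$ be the Ky-Fan $\kappa$-norm on $\mathbb{R}^{n\times m}$. Thus $\Psi_1=\|\cdot\|$ is the spectral norm and $\Psi_n=\|\cdot\|_*$ is the nuclear norm. Given a linear operator $\mathcal{A}:\mathbb{R}^{n\times m}\to\mathbb{R}^p$, we study the problem
\begin{equation}\label{LS}
\min_{X\in\mathbb{R}^{n\times m}}\ \frac12\|\mathcal{A}X-b\|_2^2+g(X),
\end{equation}
where $g$ is closed, proper, convex and unitarily invariant, i.e., $g(UXV^\top)=g(X)$ for all orthogonal $U$ and $V$. The operator is usually fixed before the data $b$ are seen and the regularizer $g$ is chosen. It is therefore of interest to know which operators lead to a well-posed problem whatever these choices are.

Liu, Pan and Song \cite{LPS} studied the tilt stability of a given solution for $g=\Psi_\kappa$, one $\kappa$ at a time. The Ky-Fan norms owe much of their importance to a joint property: by Fan's dominance theorem \cite{Fan}, if $N(X)\le N(X')$ holds for these $n$ norms, then it holds for all unitarily invariant norms $N$. This suggests two questions. \emph{Can the stability of \eqref{LS} for general unitarily invariant regularizers be tested with Ky-Fan norms? And which operators pass the test?}

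\subsection{Related work}

Tilt stability goes back to Poliquin and Rockafellar \cite{PR}. Criteria for the tilt stability of a given solution were obtained by Nghia \cite{Nghia} for the nuclear norm and in \cite{LPS} for $\Psi_\kappa$. Cui, Hoheisel, Nghia and Sun \cite[Theorem 4.4]{CHNS} proved the following; see also \cite{SHN}. If $\vartheta$ is convex and $\mathcal{C}^2$, and the conjugate $g^*$ is $\mathcal{C}^2$-cone reducible at $\overline{\Gamma}:=-\nabla\vartheta(\overline{X})\in\partial g(\overline{X})$, then $\overline{X}$ is a tilt-stable minimizer of $\vartheta+g$ if and only if
\begin{equation}\label{CHNS}
{\rm Ker}\,\nabla^2\vartheta(\overline{X})\cap{\rm par}\,\partial g^*(\overline{\Gamma})=\{0\},
\end{equation}
where ``par'' denotes the subspace parallel to the affine hull. The reducibility assumption holds for $g=\Psi_\kappa$; see \cite{CDZ} and \cite[Remark 4.1]{LPS}. Uniqueness of a given solution for the nuclear norm is treated in \cite{HP,FNP}, and best approximation in unitarily invariant norms is surveyed in \cite{Zietak}. These criteria concern one regularizer and one solution.

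Uniqueness for all data was studied by Tibshirani \cite{Tib} for the Lasso, and was characterized by Schneider and Tardivel \cite{ST} for any fixed polyhedral norm. For a fixed norm it is a generic property of the operator, a fact of convex geometry that originates in \cite{ELR}; see \cite[Section 2.3]{Schneider}. The closest predecessor of our classification that we know of comes from operator algebras. Blecher and Labuschagne \cite[Theorem 4.1]{BL} proved that a tracial subalgebra of a finite von Neumann algebra is maximal subdiagonal exactly when each normal functional on it has at most one normal Hahn--Banach extension. For matrices, this gives the uniqueness of the minimal nuclear norm completion of block triangular data. Their converse assumes that the subspace is a tracial subalgebra. By the genericity just mentioned, no single norm can give such a converse for arbitrary subspaces.

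\subsection{Main contribution}

The literal analogue of Fan's theorem is false. For $1\le p<nm$, almost every $\mathcal{A}$ is stable for each $\Psi_\kappa$ and yet unstable for a positive combination of $\Psi_1$ and $\Psi_n$; see Corollary \ref{generic}. Our main result, Theorem \ref{main}, shows that the norms
\begin{equation}\label{Nt}
N_t:=\Psi_n+t\Psi_1=\|\cdot\|_*+t\|\cdot\|,\qquad t\ge0,
\end{equation}
do form a test family. Problem \eqref{LS} with $g=N_t$ has a unique solution for all $t\ge 0$ and all $b$ if and only if ${\rm Ker}\,\mathcal{A}$ is a staircase subspace in the sense of Definition \ref{def-stair}. In that case solutions are unique for every strictly monotone unitarily invariant norm, and they are tilt-stable for every $g=\lambda\|\cdot\|_*+h$ with $\lambda>0$ and $h$ closed, proper, convex and unitarily invariant. No structure is assumed on $\mathcal{A}$, and no cone reducibility or epi-differentiability is assumed on $h$. Up to orthogonal changes of bases, only finitely many kernels pass the test. The family \eqref{Nt} is minimal; see Remark \ref{sharp}.

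The sufficiency part, in Section \ref{sec3}, is a quantitative form of a classical mechanism that also underlies \cite{BL}: a symmetric strictly triangular matrix is zero. The principal new step is the necessity part, in Section \ref{sec4}. We construct two Lipschitz functions whose critical points in certain ranges would produce multiple solutions for some $N_t$. A linking argument of Lusternik--Schnirelmann type then yields enough rank-one matrices in ${\rm Ker}\,\mathcal{A}$ and its orthogonal complement to force the staircase shape.

\subsection{Notation}

The space $\mathbb{R}^{n\times m}$ carries the trace inner product and the Frobenius norm $\|\cdot\|_F$. Singular values are in nonincreasing order and form the vector $\sigma(X)$. The matrix units are $J_{ij}$, and $\mathcal{T}(Y):=(Y-Y^\top)/2$ for square $Y$. Except in Lemma \ref{linalg},
\[
L:={\rm Ker}\,\mathcal{A},\qquad M:=L^\perp={\rm Range}\,\mathcal{A}^*,
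\]
and $Z_L,Z_M$ are the orthogonal projections of $Z$ onto these subspaces. For unit vectors $u\in\mathbb{R}^n$ and $v\in\mathbb{R}^m$, put $\mathbb{X}_{u,v}:=\{H\in\mathbb{R}^{n\times m}\,|\,Hv=0,\ H^\top u=0\}$. The projective space of a vector space $E$ is $\mathbb{P}(E)$, and $[u]$ is the point given by $u\neq0$. We write $\partial$ for the convex subdifferential and $\partial_C$ for Clarke's \cite{Clarke}. A unitarily invariant norm $N$ is \emph{strictly monotone} if $N(X)<N(X')$ whenever $\sigma(X)\le\sigma(X')$ entrywise and $\sigma(X)\ne\sigma(X')$.

\section{Preliminaries}

\subsection{Uniqueness and tilt stability for all data}

For convex functions the definition in \cite{PR} needs no localization.

\begin{definition}\label{def-stable}
A minimizer $\overline{X}$ of a closed proper convex function $f$ is tilt-stable with modulus $c$ if $V\mapsto\arg\min\{f-\langle V,\cdot\rangle\}$ is single-valued and $c$-Lipschitz in $\|\cdot\|_F$ near $V=0$. The operator $\mathcal{A}$ is called $g$-unique if \eqref{LS} has exactly one solution for every $b\in\mathbb{R}^p$, and $g$-stable if in addition this solution is always tilt-stable.
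\end{definition}

The next lemma is standard. It shows that $N$-uniqueness depends only on $L$ and is unaffected by scaling $N$.

\begin{lemma}\label{nonunique}
Let $N$ be a norm. Then $\mathcal{A}$ fails to be $N$-unique if and only if there exist $X\ne X'$ and $\Gamma\in M$ with $X'-X\in L$ and $\Gamma\in\partial N(X)\cap\partial N(X')$.
\end{lemma}
\begin{proof}
Solutions exist by coercivity, and $X$ is one exactly when $\mathcal{A}^*(b-\mathcal{A}X)\in\partial N(X)$. Two solutions have the same image under $\mathcal{A}$ by the strict convexity of $\|\cdot\|_2^2$, which gives the ``only if'' part. For the converse, write $\Gamma=\mathcal{A}^*y$ and take $b=\mathcal{A}X+y$.
\end{proof}

\subsection{Staircase subspaces}

\begin{definition}\label{def-stair}
A subspace of $\mathbb{R}^{n\times m}$ is a staircase if it equals
\[
\big\{UGV^\top\ |\ G_{ij}=0\ \text{whenever}\ j\le k_i\big\}
\]
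for some orthogonal matrices $U,V$ and integers $m\ge k_1\ge\cdots\ge k_n\ge0$.
\end{definition}

For example, the kernel of $X\mapsto AXB$ is a staircase for any matrices $A$ and $B$. The transpose of a staircase is a staircase. So is its orthogonal complement, as one sees by reversing the order of the columns of $U$ and $V$.

\begin{lemma}\label{stair-trace}
If $L$ is a staircase, then
\begin{equation}\label{trace}
{\rm tr}\big[(G\Gamma^\top)^2\big]=0\quad\text{for all}\ G\in L\ \text{and}\ \Gamma\in M.
\end{equation}
Moreover, \eqref{trace} implies that $\|Y\|_F=\sqrt2\,\|\mathcal{T}(Y)\|_F$ for $Y=G\Gamma^\top$ and for $Y=\Gamma^\top G$.
\end{lemma}
\begin{proof}
We may take $U$ and $V$ to be identity matrices. Then $(G\Gamma^\top)_{il}=\sum_{k_i<j\le k_l}G_{ij}\Gamma_{lj}$ vanishes for $l\ge i$, so $G\Gamma^\top$ is strictly triangular. The second claim follows from the identities ${\rm tr}(Y^2)=\|Y\|_F^2-2\|\mathcal{T}(Y)\|_F^2$ and ${\rm tr}[(\Gamma^\top G)^2]={\rm tr}[(G\Gamma^\top)^2]$.
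\end{proof}

\subsection{Subgradients and deformations}

\begin{lemma}\label{subdiff}
Let $G=a\,uv^\top+H$, where $u,v$ are unit vectors, $a>0$ and $H\in\mathbb{X}_{u,v}$.
\begin{itemize}
\item[(i)] $\partial\Psi_n(G)=uv^\top+\big(\partial\Psi_n(H)\cap\mathbb{X}_{u,v}\big)$.
\item[(ii)] If $a>\|H\|$, then $\partial\Psi_2(G)\subset uv^\top+\big(\partial\Psi_1(H)\cap\mathbb{X}_{u,v}\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
Recall that $Z\in\partial\Psi_\kappa(G)$ means $\|Z\|\le1$, $\|Z\|_*\le\kappa$ and $\langle Z,G\rangle=\Psi_\kappa(G)$. Also, $\|Z\|\le1$ and $u^\top Zv=1$ imply $Z-uv^\top\in\mathbb{X}_{u,v}$. For $\|Z\|\le1$, the equality $\langle Z,G\rangle=a+\|H\|_*$ holds exactly when $u^\top Zv=1$ and $\langle Z,H\rangle=\|H\|_*$. This gives (i).

For (ii), write $G=(a-\|H\|)uv^\top+G_0$, so that $\|G_0\|=\|H\|$. If $Z\in\partial\Psi_2(G)$, then
\[
a+\|H\|=\langle Z,G\rangle\le(a-\|H\|)\,u^\top Zv+2\|H\|.
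\]
Hence $u^\top Zv=1$, and $S:=Z-uv^\top\in\mathbb{X}_{u,v}$ satisfies $\|S\|_*\le1$ and $\langle S,H\rangle=\|H\|$.
\end{proof}

A point $x$ is \emph{critical} for a locally Lipschitz function $\phi$ on a smooth manifold if $0\in\partial_C\phi(x)$, and $\phi(x)$ is then a critical value. We need the following compact version of Chang's deformation lemma \cite{Chang}, whose proof is recalled in Appendix A.

\begin{lemma}\label{deform}
Let $\phi$ be a locally Lipschitz function on a compact smooth manifold $\mathcal{M}$ without boundary, with no critical value in $[a,a']$. Then there is a homotopy $\eta_s:\mathcal{M}\to\mathcal{M}$, $s\in[0,1]$, such that $\eta_0$ is the identity, $\phi(\eta_s(x))$ is nondecreasing in $s$, and $\phi(\eta_1(x))>a'$ whenever $\phi(x)\ge a$.
\end{lemma}

\section{Tilt stability under the trace identity}\label{sec3}

In this section we derive uniqueness and tilt stability from \eqref{trace}. In place of a formula for the second subderivative of $g$, we use lower bounds on its Bregman distance that come from invariance.

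\begin{lemma}\label{bregman}
Let $g$ be closed, proper, convex and unitarily invariant. Let $\Gamma\in\partial g(X)$ and $X'\in{\rm dom}\,g$, and put $\Delta:=X'-X$ and $D:=g(X')-g(X)-\langle\Gamma,\Delta\rangle$.
\begin{itemize}
\item[(i)] The matrices $X\Gamma^\top$ and $\Gamma^\top X$ are symmetric, and
\[
\max\big\{\|\mathcal{T}(\Delta\Gamma^\top)\|_F^2,\ \|\mathcal{T}(\Gamma^\top\Delta)\|_F^2\big\}\le2\|X'\|\,\|\Gamma\|\,D.
\]
\item[(ii)] If $g=\|\cdot\|_*+h$ with $h$ closed, proper, convex and unitarily invariant, then
\[
\|\Delta\|_F^2\le2\|X'\|\,D+4\|\Delta\Gamma^\top\|_F^2+4\|\Gamma^\top\Delta\|_F^2.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $Y:=\Gamma X'^\top$ and let $K$ be skew-symmetric. Since $K$ is normal and $|e^{{\rm i}\theta}-1-{\rm i}\theta|\le\theta^2/2$ for real $\theta$, we have $\|e^K-I-K\|_*\le\frac12\|K\|_F^2$. From $g(X')=g(e^KX')\ge g(X)+\langle\Gamma,e^KX'-X\rangle$ we get
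\[
D\ge\langle Y,e^K-I\rangle\ge\langle\mathcal{T}(Y),K\rangle-\tfrac12\|Y\|\,\|K\|_F^2.
\]
Taking $K=\mathcal{T}(Y)/\|Y\|$ when $Y\ne0$ gives $\|\mathcal{T}(Y)\|_F^2\le2\|Y\|D$. The case $X'=X$ shows that $X\Gamma^\top$ is symmetric. Hence $\mathcal{T}(\Delta\Gamma^\top)=-\mathcal{T}(Y)$, which gives the first bound. The claims on $\Gamma^\top X$ and $\Gamma^\top\Delta$ follow in the same way from $g(X')=g(X'e^K)$.

(ii) For a matrix $Z$, let $Z^\flat$ be obtained by replacing each singular value $\sigma$ in its SVD by $\max\{\sigma-1,0\}$. If $\|W\|\le1$, then $\sigma(Z-W)\ge\sigma(Z^\flat)$ by Weyl's inequality. The function $h^*$ is convex and unitarily invariant, hence nondecreasing in the singular values. Therefore
\[
g^*(Z)=\min_{\|W\|\le1}h^*(Z-W)=h^*(Z^\flat).
\]
Let $P$ and $Q$ be the spectral projectors of $\Gamma\Gamma^\top$ and $\Gamma^\top\Gamma$ for the interval $[0,\frac14]$. If $W=PWQ$ and $\|W\|\le\frac12$, then $(\Gamma+W)^\flat=\Gamma^\flat$, so $g^*(\Gamma+W)=g^*(\Gamma)=\langle\Gamma,X\rangle-g(X)$. Fenchel's inequality at $(X',\Gamma+W)$ now reads $D\ge\langle W,X'\rangle$. Maximizing over $W$ gives $\|PX'Q\|_*\le2D$. The case $X'=X$ gives $PXQ=0$, and so $\|P\Delta Q\|_F^2\le2\|X'\|D$. It remains to use
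\[
\|\Delta\|_F^2\le\|P\Delta Q\|_F^2+\|\Delta(I-Q)\|_F^2+\|(I-P)\Delta\|_F^2
\]
together with $I-Q\preceq4\Gamma^\top\Gamma$ and $I-P\preceq4\Gamma\Gamma^\top$.
\end{proof}

\begin{proposition}\label{suff-unique}
If \eqref{trace} holds, then $\mathcal{A}$ is $N$-unique for every strictly monotone unitarily invariant norm $N$.
\end{proposition}
\begin{proof}
Let $\Gamma\in M\cap\partial N(X)\cap\partial N(X')$ with $\Delta:=X'-X\in L$. The matrices $\Delta\Gamma^\top$ and $\Gamma^\top\Delta$ are symmetric by Lemma \ref{bregman} (i), so they vanish by Lemma \ref{stair-trace}. Thus $\Delta=P\Delta Q$, where $P$ and $Q$ are now the orthogonal projectors onto ${\rm Ker}\,\Gamma^\top$ and ${\rm Ker}\,\Gamma$.

The symmetry of $X\Gamma^\top$ and $\Gamma^\top X$ gives $PX(I-Q)=0$ and $(I-P)XQ=0$. Hence $X_0:=X-PXQ$ satisfies $\sigma(X_0)\le\sigma(X)$, with equality only if $PXQ=0$. Since $N(X_0)\ge N(X)+\langle\Gamma,X_0-X\rangle=N(X)$, strict monotonicity gives $PXQ=0$. Likewise $PX'Q=0$. So $\Delta=0$, and Lemma \ref{nonunique} applies.
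\end{proof}

The next result allows a general loss. Its modulus bound involves neither the dimensions nor the shape of the staircase.

\begin{proposition}\label{suff-tilt}
Suppose that \eqref{trace} holds. Let $g=\lambda\|\cdot\|_*+h$ with $\lambda>0$ and $h$ closed, proper, convex and unitarily invariant. Let $\vartheta=\ell\circ\mathcal{A}$, where $\ell:\mathbb{R}^p\to\mathbb{R}$ is $\mathcal{C}^2$ with positive definite Hessians, and let $\overline{X}$ minimize $f:=\vartheta+g$. Choose $\mu>0$ with $\langle\nabla^2\vartheta(\overline{X})\Delta,\Delta\rangle\ge\mu\|\Delta_M\|_F^2$ for all $\Delta$, and put $\overline{\gamma}:=\max\{1,\|\nabla\vartheta(\overline{X})\|/\lambda\}$. Then $\overline{X}$ is tilt-stable with any modulus
\begin{equation}\label{modulus}
c>400\,\overline{\gamma}\,\max\big\{\|\overline{X}\|/\lambda,\ \overline{\gamma}/\mu\big\}.
\end{equation}
\end{proposition}
\begin{proof}
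Dividing $f$ by $\lambda$, we may assume $\lambda=1$. Take $X,X',\Gamma,\Delta,D$ as in Lemma \ref{bregman}, suppose that $\|\Gamma_L\|\le\frac1{20}$, and put $\gamma:=\max\{1,\|\Gamma\|\}$. We have $\Delta\Gamma^\top=\Delta_L\Gamma_M^\top+R$, where $R:=\Delta_M\Gamma^\top+\Delta_L\Gamma_L^\top$ satisfies
\[
\|R\|_F\le r:=\gamma\|\Delta_M\|_F+\tfrac1{20}\|\Delta\|_F.
\]
Lemma \ref{stair-trace}, applied to $\Delta_L\Gamma_M^\top$, and Lemma \ref{bregman} (i) give
\[
\|\Delta\Gamma^\top\|_F\le\sqrt2\,\big(\|\mathcal{T}(\Delta\Gamma^\top)\|_F+r\big)+r\le2\sqrt{\gamma\|X'\|D}+(1+\sqrt2)\,r.
\]
Thus $\|\Delta\Gamma^\top\|_F^2\le8\gamma\|X'\|D+12r^2$, and the same bound holds for $\Gamma^\top\Delta$. By Lemma \ref{bregman} (ii),
\[
\|\Delta\|_F^2\le66\gamma\|X'\|D+96r^2\le66\gamma\|X'\|D+192\gamma^2\|\Delta_M\|_F^2+\tfrac12\|\Delta\|_F^2,
\]
and consequently
\begin{equation}\label{growth}
\|\Delta\|_F^2\le400\gamma\big(\|X'\|D+\gamma\|\Delta_M\|_F^2\big).
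\end{equation}

Fix $\mu'\in(0,\mu)$ so close to $\mu$ that \eqref{modulus} holds with $\mu'$ in place of $\mu$. Let $(X,V),(X',V')\in{\rm gph}\,\partial f$ lie in a small neighborhood of $(\overline{X},0)$, and put $\Gamma:=V-\nabla\vartheta(X)\in\partial g(X)$ and $\Gamma':=V'-\nabla\vartheta(X')\in\partial g(X')$. Gradients of $\vartheta$ lie in $M$, so $\Gamma_L=V_L$ is small and \eqref{growth} applies. The Hessians of $\vartheta$ vanish on $L$ and vary continuously, so $\langle\nabla\vartheta(X')-\nabla\vartheta(X),\Delta\rangle\ge\mu'\|\Delta_M\|_F^2$. Convexity gives $D\le\langle\Gamma'-\Gamma,\Delta\rangle$. Adding these, we get $D+\mu'\|\Delta_M\|_F^2\le\langle V'-V,\Delta\rangle$. On a sufficiently small neighborhood, \eqref{growth} therefore yields
\begin{equation}\label{monotone}
\|X'-X\|_F^2\le c\,\langle V'-V,X'-X\rangle.
\end{equation}
With $V=V'=0$, this shows that $\overline{X}$ is an isolated, and hence the only, minimizer of $f$. By \cite[Theorem 27.1 and Corollary 24.5.1]{Roc}, the set $\partial f^*(V)=\arg\min\{f-\langle V,\cdot\rangle\}$ is then nonempty and lies in any prescribed neighborhood of $\overline{X}$ for small $V$. By \eqref{monotone}, it is single-valued and $c$-Lipschitz near $V=0$.
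\end{proof}

\section{Characterization of stable operators}\label{sec4}

We now turn to the converse. The first lemma gives two configurations that destroy uniqueness for $N_t$.

\begin{lemma}\label{obstruction}
Let $G=a\,uv^\top+H\in L$ with unit vectors $u,v$ and $0\ne H\in\mathbb{X}_{u,v}$. Let $t\ge0$, $Y\in\partial\Psi_n(H)\cap\mathbb{X}_{u,v}$ and $S\in\partial\Psi_1(H)\cap\mathbb{X}_{u,v}$. If $M$ contains one of the matrices
\[
\Gamma_1:=(1+t)uv^\top-Y,\qquad\Gamma_2:=uv^\top-Y-tS,
\]
then $\mathcal{A}$ is not $N_t$-unique.
\end{lemma}
\begin{proof}
Let $X=\alpha\,uv^\top-\beta H$ with $\alpha,\beta>0$. Then $uv^\top-Y\in\partial\Psi_n(X)$ by Lemma \ref{subdiff} (i). If $\alpha>\beta\|H\|$, then $uv^\top\in\partial\Psi_1(X)$, so $\Gamma_1\in\partial N_t(X)$. If $\alpha<\beta\|H\|$, then $-S\in\partial\Psi_1(X)$, so $\Gamma_2\in\partial N_t(X)$. Hence each $\Gamma_i$ is a subgradient of $N_t$ throughout a nonempty open subset of the plane spanned by $uv^\top$ and $H$. This plane contains $G\ne0$, so Lemma \ref{nonunique} applies with $X'=X+\varepsilon G$ for a small $\varepsilon>0$.
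\end{proof}

Each configuration arises from the critical points of a Lipschitz function. On $\mathcal{P}:=\mathbb{P}(\mathbb{R}^n)\times\mathbb{P}(\mathbb{R}^m)$ define, for unit vectors $u$ and $v$,
\begin{equation}\label{phi}
\phi([u],[v]):=\max\big\{u^\top Gv\ |\ G\in L,\ \|G\|_*\le1\big\}.
\end{equation}
This function is nonnegative, and it vanishes exactly when $uv^\top\in M$. On $\mathbb{P}(L)$ define
\begin{equation}\label{psi}
\psi([G]):=\frac{\delta(G)}{\delta(G)+\sigma_2(G)}\quad{\rm with}\quad\delta(G):=\max\{2\sigma_1(G)-\|G\|_*,\,0\}.
\end{equation}
The denominator is positive for $G\ne0$. We have $0\le\psi\le1$, and $\psi([G])=1$ exactly when $G$ has rank one. If $\psi([G])>0$, then $\sigma_1(G)>\sigma_2(G)$.

\begin{lemma}\label{critical}
Suppose that $\mathcal{A}$ is $N_t$-unique for every $t\ge0$. Then $\phi$ has no critical value in $(0,\frac12]$, and $\psi$ has no critical value in $(0,1)$.
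\end{lemma}
\begin{proof}
Suppose that $([u],[v])$ is critical for $\phi$ with value $a\in(0,\frac12]$. By the formula for the subdifferential of a maximum of smooth functions \cite[Theorem 10.31]{RW}, the Clarke subdifferential of $\phi$, computed on the product of unit spheres, is the convex hull of the vectors $(Gv-au,\,G^\top u-av)$ over the maximizers $G$ in \eqref{phi}. The maximizers form a convex set, so one of them satisfies $Gv=au$ and $G^\top u=av$. As $a>0$, it has $\|G\|_*=1$. Thus $G=a\,uv^\top+H$ with $H\in\mathbb{X}_{u,v}$ and $\|H\|_*=1-a>0$.

The functional $\langle a^{-1}uv^\top,\cdot\rangle$ has norm one on $(L,\|\cdot\|_*)$. By the Hahn--Banach theorem there is $Z$ with $\|Z\|=1$ and $a^{-1}uv^\top-Z\in M$. Then $\langle Z,G\rangle=1$, so $Z\in\partial\Psi_n(G)$, and Lemma \ref{subdiff} (i) gives $Z=uv^\top+Y$ with $Y\in\partial\Psi_n(H)\cap\mathbb{X}_{u,v}$. Hence $\Gamma_1\in M$ for $t=a^{-1}-2\ge0$, which contradicts Lemma \ref{obstruction}.

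Next suppose that $[G]$ is critical for $\psi$ with value in $(0,1)$. Since $L\setminus\{0\}\to\mathbb{P}(L)$ is a submersion, $G$ is critical for $\psi$ viewed as a function on $L\setminus\{0\}$. Put $t:=\delta(G)/\sigma_2(G)>0$, and write $G=\sigma_1(G)uv^\top+H$ with $H\in\mathbb{X}_{u,v}$ and $0<\|H\|<\sigma_1(G)$. Near $G$ we have
\[
\psi-\frac{t}{1+t}=\frac{\Theta}{(1+t)(\delta+\sigma_2)},\quad{\rm where}\quad\Theta:=\delta-t\sigma_2=(2+t)\sigma_1-(\Psi_n+t\Psi_2).
\]
Since $\Theta(G)=0$, the product rule \cite[Proposition 2.3.13]{Clarke} shows that $G$ is critical for $\Theta|_L$. The function $\sigma_1$ is smooth near $G$, with gradient $uv^\top$ at $G$, and $\Psi_n+t\Psi_2$ is convex. Therefore $M$ meets the set $(2+t)uv^\top-\partial\Psi_n(G)-t\,\partial\Psi_2(G)$. By Lemma \ref{subdiff}, each element of this set has the form
\[
(2+t)uv^\top-(uv^\top+Y)-t(uv^\top+S)=\Gamma_2,
\]
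with $Y$ and $S$ as in Lemma \ref{obstruction}. This is again a contradiction.
\end{proof}

The two ranges in Lemma \ref{critical} fit together. They allow us to move a compact family of rank-one matrices that avoids $M$ arbitrarily close to the rank-one matrices of $L$.

\begin{proposition}\label{linking}
Suppose that $\mathcal{A}$ is $N_t$-unique for every $t\ge0$. Then the following alternative holds.
\begin{itemize}
\item[{\rm(A)}] Whenever $E,E'\subset\mathbb{R}^n$ and $F,F'\subset\mathbb{R}^m$ are subspaces with $\dim E+\dim E'=n+1$ and $\dim F+\dim F'=m+1$, either $M$ contains a matrix $uv^\top\ne0$ with $(u,v)\in E\times F$, or $L$ contains a matrix $uv^\top\neq0$ with $(u,v)\in E'\times F'$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $\mathcal{Q}:=\mathbb{P}(E)\times\mathbb{P}(F)$ and $\mathcal{Q}':=\mathbb{P}(E')\times\mathbb{P}(F')$. Assume that the first possibility fails. Then $\phi>0$ on $\mathcal{Q}$, and in particular $L\ne\{0\}$.

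\medskip\noindent
{\bf Step 1: passing from $\phi$ to $\psi$.} Let $\mathcal{O}_1:=\{\phi>\frac12\}\subset\mathcal{P}$ and $\mathcal{O}_2:=\{\psi>0\}\subset\mathbb{P}(L)$. On $\mathcal{O}_2$ the largest singular value is simple, so the leading singular vectors $u_1,v_1$ of $G$ define a continuous map
\[
\tau:\mathcal{O}_2\to\mathcal{P},\qquad\tau([G]):=([u_1],[v_1]).
\]
For unit vectors $u,v$, let $G(u,v)$ be the unique minimizer of $\|G\|_*-2u^\top Gv+\frac12\|G\|_F^2$ over $G\in L$. It is the value of a proximal mapping at $2uv^\top$, so it is continuous in $(u,v)$, and it changes sign when $u$ or $v$ does. On $\mathcal{O}_1$ the minimum is negative, as a small positive multiple of a maximizer in \eqref{phi} shows. Hence $G=G(u,v)$ satisfies
\begin{equation}\label{dominant}
2\sigma_1(G)\ge2u^\top Gv>\|G\|_*,
\end{equation}
and $\chi([u],[v]):=[G(u,v)]$ is a continuous map from $\mathcal{O}_1$ to $\mathcal{O}_2$. From \eqref{dominant} we also get
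\[
\sigma_2(G)\le\tfrac12\|G\|_*<u^\top Gv\le\sigma_1(G)\langle u,u_1\rangle\langle v,v_1\rangle+\sigma_2(G),
\]
so $\langle u,u_1\rangle$ and $\langle v,v_1\rangle$ are nonzero. The formula
\[
\big([(1-s)u+s\langle u,u_1\rangle u_1],\ [(1-s)v+s\langle v,v_1\rangle v_1]\big),\qquad s\in[0,1],
\]
therefore defines a homotopy from the inclusion $\mathcal{O}_1\to\mathcal{P}$ to $\tau\circ\chi$.

\medskip\noindent
{\bf Step 2: deformation.} Fix $\varepsilon\in(0,1)$. Since $\mathcal{Q}$ is compact, Lemmas \ref{deform} and \ref{critical} give a homotopy $\eta_s$ of $\mathcal{P}$, starting at the identity, with $\eta_1(\mathcal{Q})\subset\mathcal{O}_1$. The function $\psi$ has a positive lower bound on the compact set $\chi(\eta_1(\mathcal{Q}))$. The same lemmas give a homotopy $\eta'_s$ of $\mathbb{P}(L)$, starting at the identity, that moves this set into $\{\psi>1-\varepsilon\}$. As $\psi$ does not decrease, the set stays in $\mathcal{O}_2$ throughout. By Step 1, the map
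\[
\rho:=\tau\circ\eta'_1\circ\chi\circ\eta_1:\ \mathcal{Q}\to\mathcal{P}
\]
is homotopic to the inclusion.

\medskip\noindent
{\bf Step 3: intersection.} The closed submanifolds $\mathcal{Q}$ and $\mathcal{Q}'$ have complementary dimensions in $\mathcal{P}$. Rotate $E$ and $F$ so that $E+E'=\mathbb{R}^n$ and $F+F'=\mathbb{R}^m$. The rotated $\mathcal{Q}$ meets $\mathcal{Q}'$ transversally in a single point. The mod 2 intersection number is a homotopy invariant \cite[Chapter 2, \S4]{GP}, so every continuous map homotopic to the inclusion of $\mathcal{Q}$ meets $\mathcal{Q}'$. Applying this to $\rho$, we find $[G_\varepsilon]\in\mathbb{P}(L)$ with $\psi([G_\varepsilon])>1-\varepsilon$ and $\tau([G_\varepsilon])\in\mathcal{Q}'$. A cluster point $[G]$ as $\varepsilon\downarrow0$ satisfies $\psi([G])=1$ and $\tau([G])\in\mathcal{Q}'$. Thus $G\in L$ is a rank-one matrix of the required form.
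\end{proof}

The remaining step is linear algebra. In the next lemma $n,m\ge1$ are arbitrary, and $M$ is not assumed to be all of $L^\perp$.

\begin{lemma}\label{linalg}
If $L$ and $M$ are mutually orthogonal subspaces of $\mathbb{R}^{n\times m}$ satisfying {\rm(A)}, then $L$ is a staircase and $M=L^\perp$.
\end{lemma}
\begin{proof}
We use induction on $n+m$. Apply (A) with $E$ and $F'$ one-dimensional. It shows that either
\begin{equation}\label{allu}
\text{for every }u\ne0\text{ there is }v\ne0\text{ with }uv^\top\in M,
\end{equation}
or for every $v\ne0$ there is $u\ne0$ with $uv^\top\in L$. Both the hypothesis and the conclusion are invariant under transposition and under exchanging $L$ and $M$, so we may assume \eqref{allu}. If $m=1$, then $M$ is the whole space and $L=\{0\}$, as required. Let $m\ge2$.

We may assume that $L$ is spanned by finitely many rank-one matrices $u_kv_k^\top$. Indeed, the span $L_1$ of the rank-one matrices in $L$ still satisfies (A) with $M$, and $M=L_1^\perp$ would force $L=L_1$. Put
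\[
K:=\{v\in\mathbb{R}^m\ |\ Gv=0\ \text{for all}\ G\in L\}.
\]
The vectors $u\ne0$ with $\langle u,u_k\rangle\ne0$ for all $k$ form a dense set $\mathcal{U}\subset\mathbb{R}^n$. If $u\in\mathcal{U}$ and $uv^\top\in M$, then orthogonality gives $\langle v,v_k\rangle=0$ for all $k$, so $v\in K$. In particular $K\ne\{0\}$ by \eqref{allu}.

For a unit vector $z\in K$, let $\mathbb{Y}_z:=\{X\,|\,Xz=0\}$, identified with $\mathbb{R}^{n\times(m-1)}$ through an orthonormal basis of $z^\perp$. We claim that $L$ and $M\cap\mathbb{Y}_z$ satisfy (A) in $\mathbb{Y}_z$. Given $E,E'$ and $F,F'\subset z^\perp$ with $\dim F+\dim F'=m$, apply (A) with $F'+\mathbb{R}z$ in place of $F'$. In the first case the matrix obtained lies in $M\cap\mathbb{Y}_z$. In the second case its factor $v$ is orthogonal to $z$, because $z\in K$, and so $v\in F'$. This proves the claim. By induction, $L$ is a staircase in $\mathbb{Y}_z$ and
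\begin{equation}\label{Yz}
L^\perp\cap\mathbb{Y}_z\subset M\quad\text{for every unit vector}\ z\in K.
\end{equation}
Adding $z$ as the first column of $V$ in Definition \ref{def-stair} shows that $L$ is a staircase in $\mathbb{R}^{n\times m}$.

By \eqref{Yz}, it remains to show that $uz^\top\in M$ for all $u$. If $\dim K=1$, this holds for $u\in\mathcal{U}$ by \eqref{allu}, and hence for all $u$. If $\dim K\ge2$, choose a unit vector $z'\in K$ orthogonal to $z$. Then $uz^\top\in L^\perp\cap\mathbb{Y}_{z'}\subset M$ by \eqref{Yz}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For a linear operator $\mathcal{A}:\mathbb{R}^{n\times m}\to\mathbb{R}^p$, the following are equivalent.
\begin{itemize}
\item[(i)] $\mathcal{A}$ is $N_t$-unique for every $t\ge0$, where $N_t=\|\cdot\|_*+t\|\cdot\|$.
\item[(ii)] $\mathcal{A}$ is $N_t$-stable for every $t\ge0$.
\item[(iii)] $\mathcal{A}$ is $g$-stable for every $g=\lambda\|\cdot\|_*+h$ with $\lambda>0$ and $h$ closed, proper, convex and unitarily invariant.
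\item[(iv)] $\mathcal{A}$ is $N$-unique for every strictly monotone unitarily invariant norm $N$.
\item[(v)] ${\rm tr}[(G\Gamma^\top)^2]=0$ for all $G\in{\rm Ker}\,\mathcal{A}$ and $\Gamma\in{\rm Range}\,\mathcal{A}^*$.
\item[(vi)] ${\rm Ker}\,\mathcal{A}$ is a staircase.
\end{itemize}
In this case, any $c$ satisfying \eqref{modulus} is a tilt modulus in {\rm(iii)}.
\end{theorem}
\begin{proof}
Proposition \ref{linking} and Lemma \ref{linalg} give (i)$\Rightarrow$(vi), and Lemma \ref{stair-trace} gives (vi)$\Rightarrow$(v). Proposition \ref{suff-unique} gives (v)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) holds because $N_t$ is strictly monotone. For $g$ as in (iii), problem \eqref{LS} has a solution since $g\ge\lambda\|\cdot\|_*+h(0)$. Hence Proposition \ref{suff-tilt} gives (v)$\Rightarrow$(iii) and the modulus. Finally, (iii)$\Rightarrow$(ii)$\Rightarrow$(i) is immediate.
\end{proof}

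Condition (v) can be checked without finding $U$ and $V$. By polarization, for bases $(G_i)$ of $L$ and $(\Gamma_k)$ of $M$ it amounts to the finitely many equalities
\[
{\rm tr}(G_i\Gamma_k^\top G_j\Gamma_l^\top)+{\rm tr}(G_i\Gamma_l^\top G_j\Gamma_k^\top)=0.
\]
If the spectral norm itself is added to the test family, only the trivial kernels remain.

\begin{corollary}\label{segment}
If $\mathcal{A}$ is neither zero nor injective, then there are $\theta\in[0,1]$ and $b\in\mathbb{R}^p$ such that \eqref{LS} with $g=(1-\theta)\|\cdot\|_*+\theta\|\cdot\|$ has more than one solution, and hence no tilt-stable solution.
\end{corollary}
\begin{proof}
If $L$ is not a staircase, Theorem \ref{main} and scaling give such a $\theta<1$. If $L$ is a staircase, we may take $U$ and $V$ to be identity matrices, and then $J_{11}\in M$ and $J_{nm}\in L$. As $n,m\ge2$, the matrix $J_{11}$ is a subgradient of $\|\cdot\|$ at both $J_{11}$ and $J_{11}+J_{nm}$. By Lemma \ref{nonunique}, $\theta=1$ works.
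\end{proof}

The next corollary shows that the Ky-Fan norms, taken one at a time, are not a test family.

\begin{corollary}\label{generic}
Let $1\le p<nm$. Almost every $\mathcal{A}:\mathbb{R}^{n\times m}\to\mathbb{R}^p$ is $\Psi_\kappa$-stable for all $\kappa=1,\ldots,n$, while the set of $t\ge0$ for which it is not $N_t$-unique is finite and nonempty.
\end{corollary}
\begin{proof}
For a fixed semialgebraic norm $N$, almost every $\mathcal{A}$ is $N$-unique; a short proof is given in Appendix B. Suppose that $\mathcal{A}$ is $\Psi_\kappa$-unique but not $\Psi_\kappa$-stable. By \eqref{CHNS} there are $\overline{\Gamma}\in M$ and $0\neq G\in L\cap{\rm par}\,\partial\Psi_\kappa^*(\overline{\Gamma})$. For $X$ in the relative interior of $\partial\Psi_\kappa^*(\overline{\Gamma})$ and small $\varepsilon>0$, the matrix $\overline{\Gamma}$ is a subgradient of $\Psi_\kappa$ at both $X$ and $X+\varepsilon G$. This contradicts Lemma \ref{nonunique} and proves the first claim.

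The pairs $(\mathcal{A},t)$ for which $N_t$-uniqueness fails form a semialgebraic set whose slice at each $t$ is null. By Fubini's theorem, for almost every $\mathcal{A}$ the exceptional values of $t$ form a null semialgebraic set, which is finite.

To see that this set is nonempty, note that \eqref{trace} is a real-analytic condition on the connected Grassmannian of subspaces of dimension $nm-p$. It fails for any $L$ that contains $J_{11}+J_{22}$ and is orthogonal to $J_{11}-J_{22}$, and such an $L$ exists in this dimension. Hence \eqref{trace} fails for almost every $\mathcal{A}$, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}\label{sharp}
{\rm Theorem \ref{main} is sharp in three respects. In (a) and (b) we take $\mathcal{A}=\langle A,\cdot\rangle$ with ${\rm rank}\,A\ge2$, so that $L$ is not a staircase. By Lemma \ref{nonunique}, such an operator is $N$-unique whenever $\langle A,\cdot\rangle$ has a unique maximizer on the unit ball of $N$. We write $\sigma_i=\sigma_i(X)$.

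\medskip\noindent
(a) \emph{No value of $t$ can be omitted.} Fix $s\ge0$ and let $A=(1+s)J_{11}+J_{22}$. By von Neumann's trace inequality,
\[
\langle A,X\rangle\le(1+s)\sigma_1+\sigma_2\le\max\Big\{\frac{1+s}{1+t},\ \frac{2+s}{2+t}\Big\}N_t(X).
\]
For $t<s$, the second inequality is tight only if $\sigma_2=0$, and both are tight exactly on the ray $\mathbb{R}_+J_{11}$. For $t>s$, the second is tight only if $\sigma_1=\sigma_2$ and ${\rm rank}\,X\le2$, and both are tight exactly on $\mathbb{R}_+(J_{11}+J_{22})$. So $\mathcal{A}$ is $N_t$-unique for every $t\ne s$.

\medskip\noindent
(b) \emph{Both extreme Ky-Fan norms are needed.} Let $N=\sum_\kappa\theta_\kappa\Psi_\kappa$ be a convex combination. If $\theta_1=0$ and $A=2J_{11}+J_{22}$, then $\langle A,X\rangle\le2\sigma_1+\sigma_2\le2N(X)$, with equality throughout exactly on $\mathbb{R}_+J_{11}$. If $\theta_n=0$ and $A=[I_n\ \ 0]$, then $\langle A,X\rangle\le\|X\|_*\le nN(X)/\sum_\kappa\kappa\theta_\kappa$, with equality throughout exactly on $\mathbb{R}_+A$. Thus the family in (i) cannot be replaced by all combinations of $\Psi_2,\ldots,\Psi_n$, or by all combinations of $\Psi_1,\ldots,\Psi_{n-1}$.

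\medskip\noindent
(c) \emph{Uniqueness in} (iv) \emph{cannot be upgraded to stability.} Let $\mathcal{A}$ read all entries except the $(n,m)$ entry, let $g$ be the Schatten $4$-norm, and let $b=\mathcal{A}(2J_{11})$. The solution is $J_{11}$, and along $J_{11}+sJ_{nm}$ the objective grows by $(1+s^4)^{1/4}-1$. So quadratic growth, which tilt stability implies, fails.}
\end{remark}

\section{Conclusion}

The segment joining the nuclear norm to the spectral norm, with the spectral endpoint removed, plays the role for stability that the Ky-Fan norms play for norm inequalities. Uniqueness for all data along this segment forces the kernel of the operator to be a staircase. It then gives uniqueness for every strictly monotone unitarily invariant norm, and tilt stability for the nuclear norm plus any unitarily invariant convex function. We have treated real matrices only and have not optimized the constant in \eqref{modulus}. We do not know whether every continuous path of combinations of Ky-Fan norms from $\Psi_n$ to $\Psi_1$ has the property in Corollary \ref{segment}.

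\bigskip\noindent
{\bf\large Appendix A: Proof of Lemma \ref{deform}.}
The set $\mathcal{K}:=\phi^{-1}([a,a'])$ is compact. For $x\in\mathcal{K}$, separate $0$ from the compact convex set $\partial_C\phi(x)$. By the upper semicontinuity of $\partial_C\phi$, there are a neighborhood $O_x$ of $x$ and a smooth vector field $\xi_x$ on it such that $\langle\zeta,\xi_x(y)\rangle\ge1$ for all $y\in O_x$ and $\zeta\in\partial_C\phi(y)$. Glue finitely many of these fields, and the zero field on $\mathcal{M}\setminus\mathcal{K}$, by a partition of unity. The resulting smooth field $\xi$ satisfies $\langle\zeta,\xi(y)\rangle\ge0$ for all $y\in\mathcal{M}$ and $\zeta\in\partial_C\phi(y)$, and $\langle\zeta,\xi(y)\rangle\ge1$ if $y\in\mathcal{K}$.

Along a trajectory of $\xi$ the function $\phi$ is Lipschitz. By the chain rule \cite[Theorem 2.3.10]{Clarke}, its derivative is almost everywhere of the form $\langle\zeta,\xi\rangle$ with $\zeta\in\partial_C\phi$. So $\phi$ never decreases, and it increases at rate at least one while the trajectory is in $\mathcal{K}$. Take $\eta_s$ to be the flow of $\xi$ at time $s(a'-a+1)$.\hfill$\Box$

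\bigskip\noindent
{\bf\large Appendix B: Generic uniqueness for a semialgebraic norm.}
Put $q:=nm$. Partition the unit sphere of the norm dual to $N$ into finitely many smooth semialgebraic manifolds \cite[Chapter 2]{BCR}, and let $T_\Gamma$ be the tangent space at $\Gamma$ to the piece containing $\Gamma$. Let $\mathcal{C}$ be the set of pairs $(\Gamma,G)$ with $\Gamma$ on this sphere, $\Gamma\notin T_\Gamma$, $\|G\|_F=1$ and $G\perp T_\Gamma+\mathbb{R}\Gamma$. Over a piece of dimension $k$ its nonempty fibers have dimension $q-k-2$. So $\mathcal{C}$ is semialgebraic of dimension at most $q-2$.

Suppose that $\mathcal{A}$ is not $N$-unique, and take $X,X',\Gamma$ from Lemma \ref{nonunique}, say with $X\ne0$. Then $\Gamma$ lies on the dual sphere and maximizes both $\langle X,\cdot\rangle$ and $\langle X',\cdot\rangle$ there. Hence $X$ and $X'$ are orthogonal to $T_\Gamma$, and $\langle X,\Gamma\rangle=N(X)>0$ shows that $\Gamma\notin T_\Gamma$. With $G:=(X'-X)/\|X'-X\|_F$ we get $(\Gamma,G)\in\mathcal{C}$, and
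\[
\mathcal{A}G=0,\qquad\mathcal{A}^*y=\Gamma\quad\text{for some}\ y\in\mathbb{R}^p\setminus\{0\}.
\]
For fixed $(\Gamma,G,y)$, the operators solving these equations form an affine space of dimension $(p-1)(q-1)$. Therefore the operators that are not $N$-unique lie in a semialgebraic set of dimension at most $(q-2)+p+(p-1)(q-1)=pq-1$, which is a null set.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BL} D. P. Blecher and L. E. Labuschagne, Noncommutative function theory and unique extensions, \emph{Studia Math.} 178 (2007), 177--195; arXiv:math/0603437.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Chang} K.-C. Chang, Variational methods for non-differentiable functionals and their applications to partial differential equations, \emph{J. Math. Anal. Appl.} 80 (1981), 102--129.

\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

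\bibitem{CDZ} Y. Cui, C. Ding and X. Zhao, Quadratic growth conditions for convex matrix optimization problems associated with spectral functions, \emph{SIAM J. Optim.} 27 (2017), 2332--2355.

\bibitem{CHNS} Y. Cui, T. Hoheisel, T. T. A. Nghia and D. Sun, Lipschitz stability of least-squares problems regularized by functions with $\mathcal{C}^2$-cone reducible conjugates, arXiv:2409.13118, 2024.

\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika} 17 (1970), 1--20.

\bibitem{FNP} J. Fadili, T. T. A. Nghia and D. N. Phan, Solution uniqueness of convex optimization problems via the radial cone, arXiv:2401.10346, 2024.

\bibitem{Fan} K. Fan, Maximum properties and inequalities for the eigenvalues of completely continuous operators, \emph{Proc. Nat. Acad. Sci. USA} 37 (1951), 760--766.

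\bibitem{GP} V. Guillemin and A. Pollack, \emph{Differential Topology}, Prentice-Hall, 1974.

\bibitem{HP} T. Hoheisel and E. Paquette, Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization, arXiv:2205.08442, 2022.

\bibitem{LPS} Y. Liu, S. Pan and W. Song, Tilt stability of Ky-Fan $\kappa$-norm composite optimization, arXiv preprint, 2024.

\bibitem{Nghia} T. T. A. Nghia, Geometric characterizations of Lipschitz stability for convex optimization problems, \emph{SIAM J. Optim.} 35 (2025).

\bibitem{PR} R. A. Poliquin and R. T. Rockafellar, Tilt stability of a local minimum, \emph{SIAM J. Optim.} 8 (1998), 287--299.

\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

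\bibitem{ST} U. Schneider and P. J. C. Tardivel, The geometry of uniqueness, sparsity and clustering in penalized estimation, \emph{J. Mach. Learn. Res.} 23 (2022); arXiv:2004.09106.

\bibitem{SHN} L. Smulansky, T. Hoheisel and T. T. A. Nghia, Stability results for regularized least-squares problems via generalized Hessian expressions and monotone generalized equations, arXiv:2606.00526, 2026.

\bibitem{Tib} R. J. Tibshirani, The lasso problem and uniqueness, \emph{Electron. J. Stat.} 7 (2013), 1456--1490.

\bibitem{Zietak} K. Zi\k{e}tak, From the strict Chebyshev approximant of a vector to the strict spectral approximant of a matrix, \emph{Banach Center Publ.} 112 (2017).

\end{thebibliography}

\end{document}
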